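\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\title{Stable Matching by Fixed Schedules: Beyond Persistence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The symmetric matching algorithm of Bansal, Bhattacharya and Khare offers contracts in an order fixed in advance. Under substitutability and their persistence axiom, one pass yields a stable matching. We ask how long a fixed order, with repetitions, must be if it is to work for all path-independent agents, who may displace earlier contracts. In many-to-many markets no length suffices, already for eight contracts between one firm and one worker. In one-to-one markets with strict preferences, $n$ agents per side and $q$ contracts per pair, length $(2q)^{O(n)}$ suffices for every $q$, and $q^{\Omega(n)}$ is necessary once $q$ exceeds an absolute constant. In many-to-one markets with path-independent firms, $n$ workers with strict preferences and one contract per pair, length $O(n^2)$ suffices for two firms, while the optimal length is $2^{\Theta(n)}$ for any fixed number of firms greater than two.
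\end{abstract}

\section{Introduction}

Algorithms for stable matching usually consult the agents about what to try next. In deferred acceptance, the next contract is one that a proposer likes best among those not yet rejected. \citet{BBK} study a procedure without this feedback. Their Symmetric Matching Algorithm (SMA) lists the contracts in an arbitrary order and signs each one that both parties choose alongside their current holdings. They assume substitutability (SUB) and Individually Rational Persistence (IRP), under which a new contract never displaces an old one. A single pass then ends in a stable matching.

IRP excludes the most familiar agents of the theory, who give up a contract when a better one arrives. The rule behind the SMA still makes sense for them, but a contract may have to be offered more than once. We call a sequence of contracts, fixed before choices are known, a \emph{schedule}. It describes an organizer who arranges meetings, observes nothing, and lets each pair sign if it wishes. Is there a schedule that always ends in a stable matching, and how long must it be?

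We study this question on the standard domain of path independence (PI), that is, SUB together with irrelevance of rejected contracts (IRC). Stable matchings always exist there, and deferred acceptance finds one while proposing each contract at most once. Any difficulty therefore comes from fixing the order.

In many-to-many markets no schedule works. We give a PI market with one firm, one worker and eight contracts in which three initial signings put every stable matching permanently out of reach (Theorem~\ref{thm:mm}). By contrast, quadratic length suffices when one party to every contract satisfies SUB and IRP and the remaining agents satisfy PI (Proposition~\ref{prop:irp}).

For one-to-one markets with strict preferences, $n$ agents per side and $q$ contracts per pair, the optimal length is $q^{\Theta(n)}$ for all sufficiently large $q$ (Theorem~\ref{thm:oo}). The upper bound, $(2q)^{O(n)}$, holds for every $q$. In the marriage problem, where $q=1$, it gives a schedule of length $2^{O(n)}$, although any of $n!$ matchings may be the only stable one. We do not prove an exponential lower bound for small $q$.

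For many-to-one markets with PI firms and workers with strict preferences, length $2^{O(m)}$ suffices, where $m$ is the number of contracts. With one contract per pair, the number of firms is decisive. Two firms admit a schedule of quadratic length, and three firms require length $2^{\Omega(m)}$ (Theorem~\ref{thm:mo}).

\subsection{Literature Review}

\citet{Knuth} shows that satisfying blocking pairs one at a time can cycle. \citet{RVV} show that in the marriage problem some sequence of blocking pairs always leads to stability, so a random order converges. \citet{Ackermann} give markets in which this takes $2^{\Omega(n)}$ steps, and \citet{Rudov} extends the bound to a broad class of random dynamics and to markets with a unique stable matching. These results leave open whether a well-designed order could do much better. Our lower bounds apply to every order. They use either several contracts per pair or substitutable firms, whereas the earlier bounds hold in the marriage problem.

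\citet{KU} and \citet{MPR} give convergence results for many-to-many markets, without and with contracts. Theorem~\ref{thm:mm} shows that no such result holds for our update rule on the whole PI domain. Its example relies on a pair holding several contracts at once, as the model of \citet{BBK} permits.

\textbf{Relation to fixing words.} \citet{AGRS} call an update sequence a fixing word if it takes every state of a Boolean network to a fixed point. They show that one word of cubic length fixes all monotone networks. Our schedules are the matching analogue. Although stable matchings under PI are fixed points of a monotone map, the answers here are very different.

\textbf{Related techniques.} We use the decomposition argument of \citet{Knuth} and the rotations of \citet{IL}. Our many-to-one schedule has two phases, as do the paths of \citet{Ackermann}, and the second phase restarts deferred acceptance in the manner of \citet{BRR}. We pass from random to fixed schedules by the union bound that \citet{AKLLR} use for universal traversal sequences, so our exponential schedules are not explicit. The random ranking in Lemma~\ref{lem:sample} is related in spirit to the argument by which \citet{PP} improve the simply exponential bound of \citet{KOW} on the number of stable matchings.

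Section~\ref{sec:model} sets out the model. Section~\ref{sec:mm} defines schedules and treats many-to-many markets. Sections~\ref{sec:oo} and~\ref{sec:mo} treat one-to-one and many-to-one markets. The Appendix contains the proofs not given in the text.

\section{Model}\label{sec:model}

Let $F$, $W$ and $X$ be finite sets of firms, workers and contracts. Each contract has two \emph{endpoints}, a firm and a worker, and several contracts may have the same endpoints. Write $X_i$ for the contracts of agent $i$, and $S+x$ for $S\cup\{x\}$.

Agent $i$ has a choice correspondence $C_i$, with $C_i(S)=C_i(S\cap X_i)\subseteq S\cap X_i$ for all $S\subseteq X$. Put $C_F(S)=\bigcup_{f\in F}C_f(S)$ and $C_W(S)=\bigcup_{w\in W}C_w(S)$. A \emph{market} consists of the agents, the contracts and these correspondences. A \emph{matching} is a set $\nu\subseteq X$, and $\nu_i=\nu\cap X_i$ is the \emph{holding} of $i$.

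An agent is \emph{ranked} if it has a strict order $\succ_i$ over its contracts and being unmatched, and chooses its best acceptable contract from each menu, or nothing if there is none.

\section{The many-to-many matching problem}\label{sec:mm}

We use three axioms. Every agent in this paper satisfies the first.

\begin{axiom}[SUB]
If $A\subseteq B$, then $C_i(B)\cap A\subseteq C_i(A)$.
\end{axiom}

\begin{axiom}[IRC]
If $C_i(B)\subseteq A\subseteq B$, then $C_i(A)=C_i(B)$.
\end{axiom}

\begin{axiom}[IRP]
If $C_i(S)=S$ and $x\in C_i(S+x)$, then $S\subseteq C_i(S+x)$.
\end{axiom}

SUB and IRC together are equivalent to PI, which is the identity $C_i(A\cup B)=C_i(C_i(A)\cup B)$ \citep{AM}. Ranked agents satisfy PI. If all agents satisfy PI, so do $C_F$ and $C_W$.

\begin{definition}[Stability]
A matching $\nu$ is \emph{individually rational (IR)} if $C_F(\nu)=C_W(\nu)=\nu$. A contract $x\notin\nu$ \emph{blocks} $\nu$ if $x\in C_F(\nu+x)\cap C_W(\nu+x)$. A matching is \emph{stable} if it is IR and no contract blocks it.
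\end{definition}

Under SUB, every member of a blocking set blocks on its own, so this is the CY-stability used by \citet{BBK}. It agrees with their R-stability when all agents are ranked, and with their MO-stability when all workers are ranked.

\subsection{The repeated SMA}

To \emph{offer} $x$ at an IR matching $\nu$ is to apply the following rule. If $x$ does not block $\nu$, nothing happens. Otherwise $x$ is \emph{signed}, and the new matching is
\[
C_F(\nu+x)\cap C_W(\nu+x).
\]
Thus a contract rejected by either of its endpoints is dissolved. The new matching is IR by SUB. Under IRP nothing is dissolved, and the rule is a round of the SMA.

\begin{definition}[Universal schedule]
A \emph{schedule} of length $L$ is a sequence $x_1,\dots,x_L$ of contracts, with repetitions allowed. Its \emph{run} from an IR matching offers them in order. A schedule is \emph{universal} for a class of markets on $X$ if, in each of these markets, its run from the empty matching ends in a stable matching. It is \emph{strongly universal} if this holds from every IR matching.
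\end{definition}

Our exponential upper bounds are recursive and rest on two lemmas. The first applies a schedule to part of a PI market. For disjoint $H,Y\subseteq X$, define a market on $H$ by
\[
C_i^Y(S)=C_i(S\cup Y)\cap S\qquad(S\subseteq H).
\]
It inherits SUB and IRC, and ranked agents remain ranked.

\begin{lemma}[Restriction]\label{lem:restrict}
Suppose a schedule $\sigma$ of contracts in $H$ is strongly universal for the markets $C^Y$, $Y\subseteq X\setminus H$. From any IR matching $\nu$, repeating $\sigma$ at least $|\nu|+1$ times leads to a matching $\nu'\subseteq\nu\cup H$ that no contract of $H$ blocks.
\end{lemma}

\begin{proof}
Contracts outside $H$ are never signed. Hence in some repetition the set $Y$ of held contracts outside $H$ is constant. During that repetition, the held contracts in $H$ evolve as in the market $C^Y$. At its end no contract of $H$ blocks, and later repetitions change nothing.
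\end{proof}

\begin{lemma}[Amplification]\label{lem:amp}
Suppose a class has at most $K$ pairs consisting of a market and an IR matching. Suppose a random schedule of length at most $\ell$ takes each pair to a stable matching with probability at least $p>0$. Then some schedule of length at most $\ell\lceil(1+\ln K)/p\rceil$ is strongly universal for the class.
\end{lemma}

\begin{proof}
Concatenate $r=\lceil(1+\ln K)/p\rceil$ independent copies. A stable matching never changes, so each pair fails with probability at most $(1-p)^r<1/K$. Some realization therefore fails for no pair.
\end{proof}

\subsection{The main result (many-to-many)}

Persistence at one end of each contract is enough for short schedules. This covers many-to-one markets with IRP firms and ranked workers.

\begin{proposition}\label{prop:irp}
Suppose every agent satisfies SUB and at least one of IRP and IRC, and every contract has an endpoint satisfying IRP. Then any enumeration of $X$, repeated $|X|$ times, is universal.
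\end{proposition}

The following market shows what can happen without persistence.

\begin{example}\label{ex:trap}
One firm and one worker share eight contracts $d_i,e_i$, with indices modulo $4$. From a menu $A$, each chooses every contract except as follows:
\begin{align*}
&\text{the firm rejects $d_i$ if $e_{i-1}\in A$ and $A\cap\{e_i,d_{i+1}\}\ne\emptyset$;}\\
&\text{the worker rejects $e_i$ if $d_i\in A$ and $A\cap\{d_{i+2},e_{i+2}\}\ne\emptyset$.}
\end{align*}
Both $\{d_0,\dots,d_3\}$ and $\{e_0,\dots,e_3\}$ are stable.
\end{example}

\begin{theorem}\label{thm:mm}
In Example~\ref{ex:trap} both agents satisfy PI, and no sequence of offers leads from the IR matching $\{d_1,e_2,e_3\}$ to a stable matching. Consequently, no schedule is universal for the PI markets on eight contracts between one firm and one worker.
\end{theorem}

At this matching exactly two contracts block. Signing either one displaces nothing and leaves the other as the only blocking contract. Signing the second makes each party drop a contract, which reproduces the initial matching with its indices shifted. The usual route to stability lets a chain of displacements on one side finish before the other side moves. Here neither chain can advance alone.

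\section{The one-to-one matching problem}\label{sec:oo}

An \emph{$(n,q)$-market} has $n$ firms and $n$ workers, all ranked, and $q$ contracts for each firm--worker pair. Contracts may be unacceptable.

\subsection{Result (one-to-one)}

\begin{theorem}\label{thm:oo}
There are absolute constants $c,n_0,q_0$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For all $n,q\ge1$, some schedule of length at most $(2q)^{cn}$ is strongly universal for the $(n,q)$-markets.
\item For $n\ge n_0$ and $q\ge q_0$, every universal schedule for the $(n,q)$-markets has length at least $q^{n/50}$. This holds even for the subclass with a unique stable matching.
\end{enumerate}
\end{theorem}

We have not optimized the constants, and our value of $q_0$ is very large.

We sketch the lower bound first. The stable pairs are public, but the correct contract of each pair is random. A wrong contract is blocked by one of two contracts leading to other pairs, and these links form an expanding graph. Consider a final stretch of a successful run in which exactly half of the pairs are disturbed. Many of them have a link to an undisturbed pair. That link is never signed, so the run cannot tell the correct contract from about half of the others. The starting time of the stretch and $O(n)$ further bits therefore determine $\Omega(n)$ correct contracts. There must be $q^{\Omega(n)}$ possible starting times.

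For the upper bound, we guess a division of the agents into two parts that respects a stable matching $\mu$, and run shorter schedules inside the parts. A part may have stable matchings of its own that are unstable in the whole market. We exclude them by offering only a random set of contracts, which succeeds with probability $(2q)^{-O(n)}$. Four such stages reach stability. The parts shrink geometrically, so the exponents in the recursion add up to $O(n)$.

\section{The many-to-one matching problem}\label{sec:mo}

A \emph{many-to-one market} has ranked workers and firms satisfying PI.

\subsection{Result (many-to-one)}

\begin{theorem}\label{thm:mo}
Consider the many-to-one markets on a given set of agents and contracts.
\begin{enumerate}[label=(\roman*)]
\item Some schedule of length at most $2^{c|X|}$ is strongly universal, for an absolute constant $c$.
\end{enumerate}
Suppose in addition that there are $n$ workers and one contract for each firm--worker pair.
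\begin{enumerate}[label=(\roman*),start=2]
\item With two firms, some schedule of length $2n(2n+1)$ is universal.
\item With three or more firms, every universal schedule has length at least $\frac13(4/3)^{\lfloor n/6\rfloor}-1$. This holds even for the subclass with a unique stable matching.
\end{enumerate}
\end{theorem}

Part (i) follows two runs of deferred acceptance, one from each side. Guessing the order of their proposals would cost $|X|^{O(|X|)}$. We instead cut each run into at most seven pieces and guess only the set of contracts involved in each piece. Any way of removing the blocking contracts in that set makes the same progress as the piece itself, so a shorter schedule can do the work.

In part (ii) the firms take turns meeting all workers in a common order. In part (iii) a worker dismissed by one firm faces two others. Joining the wrong one causes it to dismiss all of its own group of workers. After the last such event, the schedule must rebuild that firm's workforce without sending any worker the wrong way.

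\section{Conclusion}

IRP and IRC each guarantee a stable matching under SUB, but they differ sharply in whether a fixed order can find one. Under IRP one pass is enough. Under IRC the shortest schedule can be exponential in one-to-one and many-to-one markets, and need not exist in many-to-many markets.

The main open case is the marriage problem. Theorem~\ref{thm:oo} gives length $2^{O(n)}$ there. Our lower bound requires the correct contracts to carry more information than a coarse description of the matching, and this fails for small $q$. We also do not know the optimal length for many-to-many markets with one contract per pair.

\begin{thebibliography}{99}

\bibitem[Ackermann et al.(2011)]{Ackermann}
Ackermann, H., P. Goldberg, V. Mirrokni, H. R\"oglin and B. V\"ocking (2011). Uncoordinated two-sided matching markets. \emph{SIAM Journal on Computing} 40.

\bibitem[Aizerman and Malishevski(1981)]{AM}
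Aizerman, M. and A. Malishevski (1981). General theory of best variants choice: Some aspects. \emph{IEEE Transactions on Automatic Control} 26.

\bibitem[Aleliunas et al.(1979)]{AKLLR}
Aleliunas, R., R. Karp, R. Lipton, L. Lov\'asz and C. Rackoff (1979). Random walks, universal traversal sequences, and the complexity of maze problems. \emph{Proceedings of FOCS}.

\bibitem[Aracena et al.(2020)]{AGRS}
Aracena, J., M. Gadouleau, A. Richard and L. Salinas (2020). Fixing monotone Boolean networks asynchronously. \emph{Information and Computation} 274.

\bibitem[Bansal, Bhattacharya and Khare(2026)]{BBK}
Bansal, V., M. Bhattacharya and O. Khare (2026). Stable matching with choice correspondences: Beyond path independence. arXiv:2603.23038.

\bibitem[Blum et al.(1997)]{BRR}
Blum, Y., A. Roth and U. Rothblum (1997). Vacancy chains and equilibration in senior-level labor markets. \emph{Journal of Economic Theory} 76.

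\bibitem[Irving and Leather(1986)]{IL}
Irving, R. and P. Leather (1986). The complexity of counting stable marriages. \emph{SIAM Journal on Computing} 15.

\bibitem[Karlin et al.(2018)]{KOW}
Karlin, A., S. Oveis Gharan and R. Weber (2018). A simply exponential upper bound on the maximum number of stable matchings. \emph{Proceedings of STOC}.

\bibitem[Knuth(1976)]{Knuth}
Knuth, D. (1976). \emph{Mariages stables}. Presses de l'Universit\'e de Montr\'eal.

\bibitem[Kojima and \"Unver(2008)]{KU}
Kojima, F. and M. U. \"Unver (2008). Random paths to pairwise stability in many-to-many matching problems: A study on market equilibration. \emph{International Journal of Game Theory} 36.

\bibitem[Mill\'an and Pepa Risma(2018)]{MPR}
Mill\'an, B. and E. Pepa Risma (2018). Random path to stability in a decentralized market with contracts. \emph{Social Choice and Welfare} 51.

\bibitem[Palmer and P\'alv\"olgyi(2021)]{PP}
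Palmer, C. and D. P\'alv\"olgyi (2021). At most $3.55^n$ stable matchings. \emph{Proceedings of FOCS}.

\bibitem[Roth and Vande Vate(1990)]{RVV}
Roth, A. and J. Vande Vate (1990). Random paths to stability in two-sided matching. \emph{Econometrica} 58.

\bibitem[Rudov(2024)]{Rudov}
Rudov, K. (2024). Fragile stable matchings. arXiv:2403.12183.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{The many-to-many matching problem}

\subsection{Proof of Proposition~\ref{prop:irp}}

\begin{proof}
An agent satisfying IRP drops nothing when it signs. Any other agent $i$ satisfies PI and has only IRP partners, so it loses contracts only by its own choice. By PI, its holding is always $C_i(A)$, where $A$ is the set of contracts it has signed so far. A contract it has dropped remains in $A\setminus C_i(A)$ by SUB, and is refused at every later offer by IRC. Each contract is therefore signed at most once.

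A pass that starts at an unstable matching signs some contract. If the matching were unstable after $|X|$ passes, then $|X|+1$ passes would make more than $|X|$ signings.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mm}}

\begin{proof}
\emph{Path independence.} The rejection conditions persist as the menu grows, which gives SUB. For IRC it suffices to remove rejected contracts one at a time. If the firm rejects $d_{i+1}$, then $e_i$ is in the menu. Removing $d_{i+1}$ therefore does not affect the condition for $d_i$, the only condition in which it appears. Likewise, if the worker rejects $e_{i+2}$, then $d_{i+2}$ is in the menu, and removing $e_{i+2}$ does not affect the condition for $e_i$.

\emph{No path to stability.} Let $S_j=\{d_{j+1},e_{j+2},e_{j+3}\}$. The set $S_0$ is IR. From any menu containing $S_0$:
\begin{itemize}
\item the firm rejects $d_0$, because of $e_3$ and $d_1$;
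\item the firm rejects $d_3$, because of $e_2$ and $e_3$;
\item the worker rejects $e_1$, because of $d_1$ and $e_3$.
\end{itemize}
The remaining contracts are $d_2$ and $e_0$. Both $S_0+d_2$ and $S_0+e_0$ are IR, so each of these contracts blocks $S_0$ and displaces nothing. From $S_0+d_2+e_0$ the firm rejects exactly $d_1$ and the worker rejects exactly $e_2$. Hence each of $S_0+d_2$ and $S_0+e_0$ has exactly one blocking contract, and signing it gives $\{d_2,e_3,e_0\}=S_1$. The rules are invariant under shifting indices, so every run from $S_0$ stays among twelve unstable matchings.

\emph{No universal schedule.} Given a schedule, label the contracts so that its first three distinct entries form $S_0$. All subsets of $S_0$ are IR, so the run from the empty matching reaches $S_0$. If there are fewer than three distinct entries, label them as members of $S_0$. The run then ends in a proper subset of $S_0$, which is blocked by a missing member.
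\end{proof}

\section{The one-to-one matching problem}

\subsection{Exits}

Fix a stable matching $\mu$. Pair the agents as in $\mu$, and pair the unmatched firms with the unmatched workers arbitrarily. We call the $n$ pairs \emph{sites}, and the two agents of a site \emph{mates}.

An \emph{exit} of agent $v$ is a contract of $v$, acceptable to both endpoints, that the other endpoint $u$ prefers to $\mu_u$. The exit \emph{points} from $v$ to the mate of $u$, who is on the same side as $v$. A pointer from $v$ to itself counts as a cycle. By stability, $v$ prefers $\mu_v$ to each of its exits. In particular, unmatched agents have no exits, and no contract is an exit of both endpoints. An agent is \emph{pinned} at $\nu$ if it holds one of its exits.

\begin{lemma}\label{lem:pinned}
Let $\nu$ be IR, and suppose no contract of $\mu$ blocks $\nu$.
\begin{enumerate}[label=(\alph*)]
\item An agent who is worse off at $\nu$ than at $\mu$ is pinned. An agent who is better off has a pinned mate.
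\item If $v$ is pinned, and $x\succeq_v\nu_v$ is an exit of $v$ that does not block $\nu$, then $x$ points to a pinned agent.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W^-$ be the workers who are worse off at $\nu$, and $F^+$ the firms that are better off. Since no contract of $\mu$ blocks $\nu$, the matching $\mu$ maps $W^-$ injectively into $F^+$. Since $\mu$ is stable, $\nu$ maps $F^+$ injectively into $W^-$. Both maps are therefore bijections. So every worker in $W^-$ holds an exit, and every firm in $F^+$ has its mate in $W^-$. Exchanging the sides completes (a).

In (b), the other endpoint $u$ of $x$ has $\nu_u\succeq_u x\succ_u\mu_u$. Its mate is pinned by (a).
\end{proof}

\begin{lemma}\label{lem:rotation}
Suppose the best exits of some agents on one side form a cycle of pointers. Replacing their contracts in $\mu$ by these exits gives a stable matching.
\end{lemma}

\begin{proof}
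The result $\mu'$ is an IR matching, and the other side weakly gains. A contract blocking $\mu'$ would therefore be an exit of some agent $v$ on the side of the cycle. But $v$ holds either $\mu_v$ or its best exit, and prefers no exit to that.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oo}(i)}

Put $t=\lceil 2n/3\rceil$, so that $2(n-t)\le t$. Fix a stable matching $\mu$, an IR matching $\nu$, and a division of the sites into a \emph{large part} of size $t$ and a \emph{small part} of size $n-t$.

A \emph{group} is the set of workers of a part or the set of firms of a part. A group is \emph{closed} if the best exits of its members who are pinned at $\nu$ point into the group and form no cycle. The \emph{required} contracts are those of $\mu$, together with the best exits of the pinned members of closed groups. At most $n$ agents are pinned, so at most $2n$ contracts are required.

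Call $H\subseteq X$ \emph{good} if it has three properties:
\begin{itemize}
\item each contract of $H$ has both endpoints in the same part;
\item $H$ contains the required contracts;
\item in each closed group, the members' best exits within $H$ form no cycle.
\end{itemize}
The set of required contracts is itself good.

\begin{lemma}\label{lem:good}
Let $H$ be good, and let $\nu'\subseteq\nu\cup H$ be an IR matching that no contract of $H$ blocks. Then no member of a closed group is pinned at $\nu'$.
\end{lemma}

\begin{proof}
Suppose such a member $v$ is pinned at $\nu'$. Either its contract lies in $H$, or $v$ was pinned at $\nu$ and its best exit lies in $H$. In both cases its best exit within $H$ exists and is at least as good as $\nu'_v$. Since $\mu\subseteq H$, Lemma~\ref{lem:pinned}(b) shows that this exit points to a member of the same group who is pinned at $\nu'$. Repeating the argument produces a cycle, contrary to goodness.
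\end{proof}

We draw $H$ as follows, using only the two sets of agents that form the parts. Choose independent uniform bijections $\rho:F\to\{1,\dots,n\}$ and $\rho:W\to\{1,\dots,n\}$, and call $\rho(v)$ the rank of $v$. Given the ranks, include each contract $x$ between a firm $f$ and a worker $w$ of the same part independently with probability
\[
\pi_x=\frac{\rho(f)\rho(w)}{2qn^2}.
\]

\begin{lemma}\label{lem:sample}
The set $H$ is good with probability at least $(2q)^{-2n}e^{-6n}$.
\end{lemma}

\begin{proof}
Let $\mathbb P$ be the law of $(\rho,H)$. We define a second law $\mathbb Q$ under which $H$ is always good. Draw $\rho$ as before and include all required contracts. Start with the pointers given by the best exits of the pinned members of closed groups.

On each side, process the agents in decreasing order of rank. If $v$ is an unpinned member of a closed group, let $D_v$ consist of $v$ and all agents from which the current pointers lead to $v$. \emph{Exclude} the exits of $v$ that point into $D_v$. Draw its other exits inside its part with probabilities $\pi_x$, and add the pointer of the best one drawn, if any. This creates no cycle. For every other agent put $D_v=\emptyset$. Finally, draw all undecided contracts inside the parts with probabilities $\pi_x$.

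On the support of $\mathbb Q$, the excluded contracts are determined by $(\rho,H)$, and
\[
\ln\frac{\mathbb Q(\rho,H)}{\mathbb P(\rho,H)}
=\sum_{x\text{ required}}\ln\frac1{\pi_x}+\sum_{x\text{ excluded}}\ln\frac1{1-\pi_x}.
\]
Take expectations under $\mathbb Q$. Each rank is uniform, so $\mathbb E\ln(n/\rho(v))\le1$. The first sum thus has expectation at most $2n(\ln(2q)+2)$.

Agent $v$ excludes at most $q|D_v|$ contracts, each with $\pi_x\le\rho(v)/(2qn)\le1/2$. Since $-\ln(1-\pi)\le2\pi$ in this range, its contribution to the second sum is at most $|D_v|\rho(v)/n$. Condition on the ranks of the other side and on the history of this side before rank $j$ is processed. The next agent is uniform among the $j$ remaining ones. The sets $D_v$ that these agents would receive are disjoint, because an unprocessed unpinned agent has no outgoing pointer. The expected size of the next set is therefore at most $n/j$, and its expected contribution is at most $1$. Hence the second sum has expectation at most $2n$.

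By Jensen's inequality,
\[
\mathbb P(H\text{ is good})\ge\mathbb E_{\mathbb Q}\Big[\frac{\mathbb P}{\mathbb Q}\Big]\ge\exp\big(-2n\ln(2q)-6n\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oo}(i)]
A \emph{stage} starts from the current matching $\nu$, selects $\mu$, the parts and a good set $H$, and moves to a matching $\nu'$ as in Lemma~\ref{lem:good}. We first show that four stages suffice, whichever good sets and matchings $\nu'$ occur. Write $\lambda\le\lambda'$ if every firm weakly prefers $\lambda'$ to $\lambda$.

\textbf{Stage 1.} Take a $\le$-maximal stable matching $\mu$. By Lemma~\ref{lem:rotation}, the workers' best exits form no cycle. A topological order gives $t$ sites from which none of these pointers leaves. Make them the large part. Its workers form a closed group, so afterwards at most $n-t$ workers are pinned.

\textbf{Stage 2.} Keep $\mu$. Let the large part contain the pinned workers and the workers to whom their best exits point. This is possible since $2(n-t)\le t$. Both groups of workers are closed. Afterwards no worker is pinned, so $\nu\le\mu$ by Lemma~\ref{lem:pinned}(a).

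\textbf{Stage 3.} Replace $\mu$ by a $\le$-minimal stable matching $\mu'$ with $\nu\le\mu'\le\mu$, and redefine sites and exits accordingly. No worker is pinned. The best exits of the pinned firms form no cycle, since Lemma~\ref{lem:rotation} would otherwise give a smaller stable matching that is still at least $\nu$. Choose a large part from which none of these pointers leaves. Its firms, and both groups of workers, are closed. By Lemma~\ref{lem:pinned}(a), afterwards $\nu\le\mu$, and $\nu_f=\mu_f$ for the $t$ firms of the large part.

\textbf{Stage 4.} Replace $\mu$ again as in Stage 3. Those $t$ firms still have $\nu_f=\mu_f$, so at most $n-t$ firms are pinned. As before, their best exits form no cycle and no worker is pinned. Let the large part contain the pinned firms and the firms to which their best exits point. All four groups are closed. Afterwards no agent is pinned, so $\nu=\mu$ by Lemma~\ref{lem:pinned}(a).

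\textbf{The recursion.} Let $U(n)$ be the largest, over $k\le n$, of the lengths of shortest strongly universal schedules for $(k,q)$-markets. The number $K$ in Lemma~\ref{lem:amp} is at most $((nq+1)!)^{2n}2^{qn^2}$, so $\ln K\le(2q)^{O(n)}$.

For $n\le2$, implement a stage by guessing its set of at most four required contracts. The guess is correct with probability $(2q)^{-O(1)}$. Theorem~\ref{thm:mo}(i), proved independently below, and Lemma~\ref{lem:restrict} then complete the stage with a bounded number of offers. Lemma~\ref{lem:amp} gives $U(2)\le(2q)^{O(1)}$.

For $n\ge3$, choose $t$ firms and $t$ workers uniformly as the large part, and draw $H$. Concatenate strongly universal schedules for the two parts and delete the entries outside $H$. The deletion has the same effect as making those contracts unacceptable, so the result satisfies the hypothesis of Lemma~\ref{lem:restrict}. Repeat it $n+1$ times. By Lemma~\ref{lem:sample}, this implements any prescribed stage with probability at least $4^{-n}(2q)^{-2n}e^{-6n}$.

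Four independent copies reach stability with probability $(2q)^{-O(n)}$ and have total length at most $8(n+1)U(t)$. Lemma~\ref{lem:amp} yields $U(n)\le(2q)^{O(n)}U(t)$. Since $t\le4n/5$, we obtain $U(n)\le(2q)^{O(n)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oo}(ii)}

\begin{proof}
\textbf{Two orders.} For a linear order on $\{1,\dots,n\}$ with successor map $\alpha$, let
\[
\partial_\alpha S=\{i\in S:\alpha(i)\text{ is defined and }\alpha(i)\notin S\}.
\]
For large $n$, there are two orders, with successor maps $\alpha$ and $\beta$, such that
\begin{equation}\label{eq:expand}
\max\{|\partial_\alpha S|,|\partial_\beta S|\}\ge n/25\qquad\text{whenever }|S|=\lfloor n/2\rfloor.
\end{equation}
Indeed, if $|\partial_\alpha S|<n/25$, membership in $S$ changes at most $n/10$ times along the order. There are at most $2^{0.47n+1}$ such sets, by the entropy bound on binomial sums. If the second order is uniformly random, the expected number of sets violating \eqref{eq:expand} is at most $2^{0.94n+2}/\binom n{\lfloor n/2\rfloor}<1$.

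\textbf{The markets.} Let $h=\lfloor(q-1)/2\rfloor$. Fix $2h+1$ contracts between $f_i$ and $w_i$, called the \emph{own} contracts of site $i$. Partition them uniformly at random into $G_i$, $\{c_i\}$ and $E_i$, with $|G_i|=|E_i|=h$, independently across sites. Fix also a contract $a_i$ between $w_i$ and $f_{\alpha(i)}$ and a contract $b_i$ between $f_i$ and $w_{\beta(i)}$, all distinct. The acceptable contracts are ranked as follows:
\begin{align*}
w_i&:\quad b_{\beta^{-1}(i)}\succ G_i\succ c_i\succ a_i\succ E_i,\\
f_i&:\quad a_{\alpha^{-1}(i)}\succ E_i\succ c_i\succ b_i\succ G_i.
\end{align*}
Undefined entries are omitted. If $a_i$ is undefined, $E_i$ is omitted from both lists, and if $b_i$ is undefined, so is $G_i$. Within $G_i$ and $E_i$ the two agents use opposite orders. Thus an own contract never replaces another own contract.

The matching $\mu=\{c_1,\dots,c_n\}$ is stable, since every other contract is worse than $\mu$ for one endpoint. If $w_i$ has an exit, her best exit is $a_i$, which points to $w_{\alpha(i)}$. If $f_i$ has an exit, its best exit points to $f_{\beta(i)}$. These pointers form no cycle. By Lemma~\ref{lem:pinned}(b), no agent is pinned at any stable matching. By Lemma~\ref{lem:pinned}(a), $\mu$ is the only stable matching.

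\textbf{The record of a run.} Fix a schedule of length $L$, and a market in which its run $\nu^0=\emptyset,\nu^1,\dots,\nu^L$ ends at $\mu$. Put
\[
S_\tau=\{i:c_i\notin\nu^s\text{ for some }s\ge\tau\}.
\]
These sets decrease from all sites to the empty set, losing at most one site per step. Choose $\tau$ such that $S=S_\tau$ has size $\lfloor n/2\rfloor$, and an order attaining the bound in \eqref{eq:expand}. We treat $\alpha$; the case of $\beta$ is symmetric. Let $B=\partial_\alpha S$. For $i\in B$, the firm $f_{\alpha(i)}$ holds $c_{\alpha(i)}$ from time $\tau$ on, so $a_i$ is never held in that period.

The \emph{type} of $w_i$ says whether she holds nothing, $b_{\beta^{-1}(i)}$, $a_i$, $c_i$, a member of $G_i$, or a member of $E_i$. For $i\in B$ we merge the types $c_i$ and $E_i$. The \emph{record} consists of $\tau$, $S$, the chosen order, and all types at time $\tau$. There are at most $2(L+1)12^n$ records.

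\textbf{Each record is unlikely.} Fix a record. Condition on the partitions at sites outside $B$, and on $G_i$ for $i\in B$. The vector $(c_i)_{i\in B}$ is then uniform on $(h+1)^{|B|}$ values. We claim that at most one value gives a successful run with this record.

Compare two such runs. We show by induction that, from time $\tau$ on, they have the same types and sign at the same steps. An offer of $a_i$ with $i\in B$ is signed in neither run. An offer of an own contract is signed in neither run if the site already holds an own contract. In every other case the outcome is determined by the offered contract, the types and the conditioned data. This is because, for $i\in B$, the contracts of $E_i\cup\{c_i\}$ are consecutive in both lists once $a_i$ is removed. The new types are determined as well, which completes the induction.

For $i\in B\subseteq S$, the contract $c_i$ is signed after time $\tau$ and is the last own contract signed at site $i$. It is therefore the same in the two runs, as claimed.

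The schedule thus succeeds with probability at most
\[
2(L+1)12^n(h+1)^{-n/25}\le2(L+1)12^n(q/2)^{-n/25}.
\]
A universal schedule succeeds with probability one. For large $n_0$ and $q_0$, this gives $L\ge q^{n/50}$.
\end{proof}

\section{The many-to-one matching problem}

\subsection{Proof of Theorem~\ref{thm:mo}(i)}

We first describe deferred acceptance on a set $H\subseteq X$. Let $(P,R)$ be $(C_F,C_W)$ or $(C_W,C_F)$, for the proposing and receiving sides. Start with $A_0=\emptyset$, and put
\[
V_t=R(A_t),\qquad N_t=H\setminus(A_t\setminus V_t).
\]
Thus $A_t$, $V_t$ and $N_t$ are the proposed, held and unrejected contracts. While possible, choose $x_{t+1}\in P(N_t)\setminus V_t$ and set $A_{t+1}=A_t+x_{t+1}$.

By SUB, the sets $N_t$ decrease and $V_t\subseteq P(N_t)$. By PI,
\begin{equation}\label{eq:da}
V_{t+1}=R(V_t+x_{t+1}),\qquad N_t\setminus N_{t+1}=(V_t+x_{t+1})\setminus V_{t+1}.
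\end{equation}
The process stops at some $T\le|H|$ with $V_T=P(N_T)=R(A_T)$. Since $H=N_T\cup A_T$, IRC shows that no contract of $H$ blocks $V_T$.

Let $Z\subseteq H$ satisfy $R(A)\subseteq R(A\cup Z)$ for all $A\subseteq H$. Say that an IR matching $\nu$ is \emph{at step $t$} if
\[
V_t\subseteq\nu\subseteq N_t\cap(A_t\cup Z).
\]
A matching at step $T$ equals $V_T$, since IRC gives $\nu=P(\nu)=P(N_T)$.

\begin{lemma}\label{lem:piece}
Let $\nu$ be at step $a<T$.
\begin{enumerate}[label=(\alph*)]
\item Offering $x_{a+1}$ leads to a matching at step $a+1$.
\item Let $a<b\le T$ and $J=(V_a\setminus V_b)\cup\{x_{a+1},\dots,x_b\}$. Suppose offers of contracts in $J$ lead from $\nu$ to a matching $\nu'$ that no contract of $J$ blocks. Then $\nu'$ is at step $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $x=x_{a+1}$. Since $\nu+x\subseteq N_a$, SUB gives $V_a+x\subseteq P(\nu+x)$. Also
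\[
R(\nu+x)\cap(V_a+x)=V_{a+1}.
\]
Here one inclusion follows from SUB and \eqref{eq:da}, and the other from SUB and $V_{a+1}\subseteq R(A_{a+1}\cup Z)$. If $x\in V_{a+1}$, then $x$ is signed or already held, and the resulting matching is $P(\nu+x)\cap R(\nu+x)$. Otherwise $x$ is neither held nor signed, and $V_{a+1}=V_a$ by IRC. In both cases the resulting matching meets $V_a+x$ exactly in $V_{a+1}$. By \eqref{eq:da}, it is at step $a+1$.

(b) All menus that arise lie in $N_a\cap(A_b\cup Z)$. The contracts of $V_a\cap V_b$ belong to both $P(N_a)$ and $R(A_b\cup Z)$, so they are never dropped. Hence no contract of $V_a\cup\{x_{a+1},\dots,x_b\}$ blocks $\nu'$.

We prove $\nu'\subseteq N_t$ by induction for $a\le t\le b$. Suppose it holds for some $t<b$, and put $D=V_t+x_{t+1}\subseteq P(N_t)$. Each $x\in D\setminus\nu'$ belongs to $P(\nu'+x)$ by SUB. As it does not block, $x\notin R(\nu'+x)$. SUB and IRC now give $R(\nu'\cup D)=\nu'$, so $\nu'\cap D\subseteq R(D)=V_{t+1}$. By \eqref{eq:da}, $\nu'\subseteq N_{t+1}$.

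Finally, $V_b\subseteq P(N_b)\cap R(A_b\cup Z)$. Any contract of $V_b\setminus\nu'$ would therefore block $\nu'$, so $V_b\subseteq\nu'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mo}(i)]
Let $m=|X|$ and let $\nu^0$ be IR. We use two runs of deferred acceptance.

\textbf{Firms propose.} Let $H$ consist of the contracts whose worker is matched at $\nu^0$ and weakly prefers the contract to her holding. Take $(P,R)=(C_F,C_W)$ and $Z=\nu^0$. The condition on $Z$ holds because each contract of $Z$ is its worker's worst in $H$. The matching $\nu^0$ is at step $0$. Let $\nu^1$ be the final set $V_T$. No worker matched at $\nu^1$ has a blocking contract, since such a contract would lie in $H$.

\textbf{Workers propose.} Now let $H=\{x:x\in C_F(\nu^1+x)\}$, $(P,R)=(C_W,C_F)$ and $Z=\emptyset$. By the preceding paragraph, $\nu^1\subseteq C_W(H)$. We may therefore propose the contracts of $\nu^1$ first, and then $\nu^1$ is at step $|\nu^1|$. The final set $V_T$ is not blocked within $H$. If $x\notin H$, then $\nu^1\subseteq A_T$ and SUB give $x\notin C_F(A_T+x)=C_F(V_T+x)$. Thus $V_T$ is stable.

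\textbf{Pieces.} Suppose $m\ge2$. Give step $t+1$ the weight $1+|N_t\setminus N_{t+1}|$. Each run has total weight at most $2m$, and the set $J$ in Lemma~\ref{lem:piece}(b) has size at most the weight of steps $a+1,\dots,b$.

Starting from the step of the current matching, alternately take a longest, possibly empty, segment of weight at most $m/2$ and a single step. A segment and the following step together weigh more than $m/2$, so each run splits into at most seven pieces. Assign to a nonempty segment its set $J$, to an empty segment the empty set, and to a single step its one proposed contract. We obtain fourteen sets of size at most $m/2$, adding empty sets if necessary. By Lemma~\ref{lem:piece}, a stable matching results from offering contracts of each set in turn until none of that set blocks.

\textbf{The recursion.} Let $U(m)$ be the shortest length that is strongly universal for all many-to-one markets on $m$ labelled contracts, whatever their endpoints. Adding an unacceptable contract shows that $U$ is nondecreasing, and $U(1)=1$.

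Choose fourteen sets independently and uniformly among the subsets of size at most $m/2$. On each, repeat a shortest such schedule for its size $m+1$ times. By Lemma~\ref{lem:restrict}, the concatenation reaches stability with probability at least $2^{-14m}$. Its length is at most $14(m+1)U(\lfloor m/2\rfloor)$.

A run depends only on $C_F$, $C_W$ and the initial matching, so Lemma~\ref{lem:amp} applies with $\ln K=O(m2^m)$. Hence $U(m)\le2^{O(m)}U(\lfloor m/2\rfloor)$, which gives $U(m)\le2^{O(m)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mo}(ii)}

\begin{proof}
Call the firms $f$ and $g$, number the workers, and identify each firm's contracts with workers. A \emph{pass} of a firm offers its contracts in increasing order. A \emph{round} is a pass of $f$ followed by a pass of $g$. We show that $2n+1$ rounds suffice.

Let $T_f$ be the workers who find $f$ acceptable, and $W_f\subseteq T_f$ those whose first choice is $f$. Define $T_g$ and $W_g$ likewise. Let $A=W_f\cap\nu_f$ and $B=W_g\cap\nu_g$. During a pass of $f$, the set $B$ is constant, and the workers at $f$ or willing to join it are those of $T_f\setminus B$. By PI, the pass ends with $f$ holding $C_f(T_f\setminus B)$. After round $r$, therefore,
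\[
A_r=W_f\cap C_f(T_f\setminus B_{r-1}),\qquad B_r=W_g\cap C_g(T_g\setminus A_r).
\]
Both maps are increasing by SUB, and $B_0=\emptyset$. So $B_r$ is constant for $r\ge n$, and $A_r$ is constant for $r\ge n+1$. Write $A$ and $B$ for the limits. From round $n+1$ on, each pass leaves its firm holding $M_f=C_f(T_f\setminus B)$ or $M_g=C_g(T_g\setminus A)$. These sets are disjoint, since a worker in both would lie in $A$ or $B$.

From round $n+2$ on, each pass starts with its firm, say $f$, holding a subset of $M_f$ and the other firm holding $M_g$. Suppose some member of $M_f$ is missing, and let $j$ be the largest. During the pass, missing members of $M_f$ are hired when met, and by SUB no member is dismissed. After meeting $j$, the firm holds exactly $M_f$ and hires nobody else, by IRC. Since $j\notin M_g$, firm $g$ loses only workers smaller than $j$.

The largest missing worker thus decreases with every pass. After at most $n$ passes the firms hold $M_f$ and $M_g$ simultaneously. A worker willing to move to $f$ then lies in $T_f\setminus B$ and is rejected by IRC. The same holds for $g$, so the matching is stable.
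\end{proof}

\subsection{Proof of Theorem~\ref{thm:mo}(iii)}

\begin{proof}
\textbf{The markets.} Let $p=\lfloor n/6\rfloor$. Use three firms and $6p$ workers, and make all other contracts unacceptable. Give each firm $p$ pairs of \emph{home} workers.

In each pair, one worker is \emph{loyal} and accepts only her home firm. The other is \emph{mobile}. She ranks her home firm first, one of the other two firms second (her \emph{safe} firm), and the remaining one third (her \emph{risky} firm). All three are acceptable to her. Each pair has four configurations, which we choose uniformly and independently.

A firm $f$ chooses every available worker whose home is another firm. If the menu contains a mobile worker whose risky firm is $f$, it chooses no home worker. Otherwise, from each home pair it chooses the loyal worker if she is available, and the mobile worker if only she is available.

Rejections persist as the menu grows, so SUB holds. Workers from other homes are never rejected, and a loyal worker is rejected only when all home workers are. Removing a rejected worker therefore changes nothing, so IRC holds.

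In a stable matching no worker is at her risky firm, because her safe firm would accept her. Every loyal worker is then at home, and every mobile worker is at her safe firm. This is the unique stable matching.

\textbf{The last risky contract.} Fix a schedule of length $L$, and suppose its run ends in the stable matching. Let $\tau$ be the first time from which no worker is ever at her risky firm. Some firm $f$ holds no home worker at time $\tau$. This is clear if $\tau=0$. Otherwise, take a firm that is the risky firm of one of its workers at time $\tau-1$. It holds no home worker then, and cannot sign one at step $\tau$.

Fix $\tau$ and $f$, and consider a home pair of $f$. Its loyal worker must meet $f$ after time $\tau$. Let $u$ be the first member of the pair to do so, and $u'$ the other member.

Suppose $u$ is mobile. She is hired at that meeting and stays until $u'$ first meets $f$. At that point $u'$ is hired for the rest of the run, and $u$ becomes unmatched. She must later meet one of the other two firms, and the first such meeting results in a signing. That firm must be her safe firm.

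The worker $u$ and this firm are determined by the schedule, $\tau$ and the pair. So at most one of the two configurations in which $u$ is mobile is compatible with success. If the necessary meetings are absent from the schedule, neither is. Each of the $p$ home pairs of $f$ therefore has at most three possible configurations.

Summing over $\tau$ and $f$, the schedule succeeds with probability at most $3(L+1)(3/4)^p$. For a universal schedule this gives $L\ge\frac13(4/3)^p-1$.
\end{proof}

\end{document}
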